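# Rate Optimal Kriging for Block Bandable Spatial Covariance Matrices with Long Range Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A block bandable covariance matrix decays with exponents $\alpha,\beta>1$ along the two axes of a grid. When $h=1/\alpha+1/\beta>1$, the covariances are summable along every grid line but need not be summable over the plane. We ask how well the kriging predictor of a prescribed site can then be learned from $n$ samples. If the spectrum lies in $[\varepsilon,1/\varepsilon]$, the minimax excess risk on a large grid is of exact order $(\log n)^{-\tau}$, where $\tau=2\operatorname{artanh}(\varepsilon)/\operatorname{artanh}(h-1)$. In contrast, the risk decreases polynomially when it is averaged over sites, and also when $h\le1$. We obtain the rate at every dimension for grids of balanced shape, the rate for the kriging variance, and the sharp logarithmic decay of the precision matrix. If the spectrum is bounded above only block by block, uniformly consistent kriging on large grids is impossible.

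**Keywords:** high-dimensional statistics, kriging, precision matrix, long range dependence

## 1. Introduction

A spatial covariance matrix is often estimated in order to be inverted. One column of the inverse gives the kriging predictor of a site from all other sites, and its diagonal entry gives the prediction variance. For bandable matrices with uniformly summable rows, these quantities can be estimated through spectral norm bounds (Bickel and Levina, 2008; Cai et al., 2010; Cai and Yuan, 2012). Sun et al. (2026) extend the spectral norm theory to lattices, again with summable rows.

Li et al. (2017) introduced block bandable matrices for a two-dimensional grid and studied a double tapering estimator under the Frobenius norm. Their assumption $\alpha,\beta>1$ makes the rows uniformly summable only if $1/\alpha+1/\beta<1$. The decay rates in their simulations, $\alpha=\beta\in[1.1,1.5]$, all lie outside that range. A Frobenius bound still controls prediction at an average site, but on a large grid it says nothing about a prescribed site. This is the question we study.

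The answer depends on how fast the inverse decays. The inverse of a well conditioned band matrix decays exponentially (Demko et al., 1984). Polynomial decay passes to the inverse when its exponent exceeds the dimension (Jaffard, 1990; Gröchenig and Klotz, 2014). Bounds of this type underlie the work of Ding and Zhou (2020) and Krampe and Subba Rao (2024) on nonstationary time series. These results require summability, and we know of no sharp replacement without it.

In this paper we show that, for $1/\alpha+1/\beta>1$, the worst-case decay of the inverse is a power of the logarithm of the distance. We identify the power and prove that it determines the minimax risk of kriging. The main observation is that the matrix is nearly block tridiagonal with respect to shells whose radii grow doubly exponentially. For the upper bound we combine this with the Chebyshev argument of Demko et al. (1984).

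The lower bounds couple flat vectors on successive shells. That device comes from quantum state transfer with long range hopping (Tran et al., 2020; Yuan et al., 2025). The chains of Yuan et al. grow geometrically and have unbounded norm in this regime. Here the bound on the spectrum determines both the radii and the exponent.

## 2. Block Bandable Spatial Kriging

We first define the parameter spaces and the loss, and then the estimators.

### 2.1. Block Bandable Spatial Covariance

Let $G=\{1,\dots,p_1\}\times\{1,\dots,p_2\}$ and $p=p_1p_2$. Fix $\alpha,\beta>1$, $M>0$ and $0<\varepsilon<1$, and put
$$\rho(x,y)=|x_1-y_1|^\beta\vee|x_2-y_2|^\alpha,\qquad h=\frac1\alpha+\frac1\beta<2,\qquad p_*=(p_1^\beta\wedge p_2^\alpha)^h\le p .$$
Write $\Sigma^{st}$ for the block of $\Sigma$ between grid rows $s$ and $t$, and $\|\cdot\|$ for the Euclidean or spectral norm. We consider
$$\begin{aligned}\mathscr B^{\rm blk}&=\{\Sigma\succeq\varepsilon I:\ |\sigma_{xy}|\le M/\rho(x,y)\ \ \forall x\ne y,\quad \|\Sigma^{st}\|\le1/\varepsilon\ \ \forall s,t\},\\ \mathscr B&=\{\Sigma\in\mathscr B^{\rm blk}:\ \|\Sigma\|\le1/\varepsilon\}.\end{aligned}$$
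The first class is that of Li et al. (2017) with two changes. The decay is also imposed within a row or a column, as in their simulations. The lower eigenvalue bound is placed on $\Sigma$ rather than on every block, so that the inverse exists.

Positive constants $c,C$ depend only on $\alpha,\beta,M,\varepsilon$. Throughout, $n,p_1,p_2$ exceed such a constant. Let $L=2^{\alpha\vee\beta}$ and $B(x,r)=\{y\in G:\rho(x,y)\le r\}$. Then
$$\rho(y,z)\le L\{\rho(y,x)\vee\rho(x,z)\}.\tag{1}$$
For $r\ge1$, counting sites and summing over dyadic shells gives
$$r^h\wedge p_*\le|B(x,r)|\le9r^h,\qquad\sum_{y\notin B(x,r)}\rho(x,y)^{-2}\le Cr^{h-2}.\tag{2}$$

We observe $n$ independent copies of $X\sim N(0,\Sigma)$, with sample covariance $\tilde\Sigma$. Fix a site $x$, and let $\omega_x=\Sigma^{-1}e_x=(\omega_{xy})_y$. The kriging weights and kriging variance at $x$ are
$$w=e_x-\omega_x/\omega_{xx},\qquad\nu=1/\omega_{xx}.$$
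On both classes $\varepsilon\le1/\sigma_{xx}\le\omega_{xx}\le1/\varepsilon$. Weights $\hat w$ with $\hat w_x=0$ have excess prediction error
$$\mathcal E(\hat w)=(\hat w-w)^\top\Sigma(\hat w-w).$$

Except in Proposition 8, we assume $h>1$. Set
$$a=\frac{\varepsilon^{-1}+\varepsilon}2,\quad b=\frac{\varepsilon^{-1}-\varepsilon}2,\quad q=\frac{1-\varepsilon}{1+\varepsilon},\quad\lambda=\frac h{2-h},\quad\tau=\frac{2\log(1/q)}{\log\lambda}.$$
Thus $q^2=\lambda^{-\tau}$. The rates are expressed through
$$\psi_n(N)=\frac Nn\,\log^{-\tau}\!\Big(2+\frac N{n^{h/2}}\Big).$$

### 2.2. Centered Tapering Estimation

Let $N=n\wedge p$, $\Lambda=2+N/n^{h/2}$ and $r=\Lambda^{1/(2h)}$. We taper in two steps, both centered at $x$.

First, restrict $\tilde\Sigma$ to the set $D$ of the $\lfloor c_1n\rfloor\wedge p$ sites nearest to $x$ in $\rho$, where $c_1\le1$ is a small constant. Second, set to zero all entries between
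$$U=D\cap B(x,r)\qquad\text{and}\qquad F=D\setminus B(x,r\sqrt n).$$
Call the result $\hat\Sigma$. If $\hat\Sigma\succeq(\varepsilon/2)I$, let $\hat u=\hat\Sigma^{-1}e_x$, extended by zero outside $D$. Otherwise let $\hat u=0$. The *centered tapering estimator* is
$$\hat w_y=-\hat u_y/(\hat u_x\vee\varepsilon),\qquad y\ne x.\tag{3}$$

We also use *local least squares*, which regresses $X_x$ on the other sites within $n^{1/4}$ rows and $n^{1/4}$ columns of $x$. It requires no knowledge of the parameters. Its residual mean square is denoted by $\hat\nu$.

## 3. Statistical Error

We first bound the decay of the inverse and deduce upper bounds on the risk. We then construct covariance matrices that give matching lower bounds.

### 3.1. Upper Bound

The first lemma shows that the exact decay ratio $q$ of a block tridiagonal matrix survives perturbations whose block norms decay fast enough.

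**Lemma 1** *Let $P_0,P_1,\dots$ be mutually orthogonal projections with sum $I$. Suppose that $\varepsilon I\preceq\Sigma\preceq\varepsilon^{-1}I$ and $\|P_i\Sigma P_j\|\le Cq^{3j}$ whenever $i\le j-2$. If $e=P_0e$ is a unit vector, then $\|P_j\Sigma^{-1}e\|\le C'q^j$, where $C'$ depends only on $C$ and $\varepsilon$.*

**Proof** Write $\Sigma=aI-bA$, so that $\|A\|\le1$. Let $A_1$ be the block tridiagonal part of $A$, and put
$$d_j=\sum_{i:|i-j|\ge2}\|P_jAP_i\|\le C(j+1)q^{3j}\le Cq^{2j},\qquad\Delta=\sum_jd_jP_j .$$
The inequality $2\|P_iz\|\|P_jz\|\le\|P_iz\|^2+\|P_jz\|^2$ gives $\pm(A-A_1)\preceq\Delta$, hence $\pm A_1\preceq I+\Delta$. Therefore
$$A_2=(I+\Delta)^{-1/2}A_1(I+\Delta)^{-1/2}$$
is block tridiagonal with $\|A_2\|\le1$. Since $1-\{(1+d_i)(1+d_j)\}^{-1/2}\le d_i+d_j$, we also have $\|P_j(A-A_2)\|\le Cq^{2j}$.

The vector $u=\Sigma^{-1}e$ has norm at most $1/\varepsilon$, and
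$$(aI-bA_2)u=f,\qquad f=e+b(A-A_2)u,\qquad\|P_if\|\le Cq^{2i}.$$
On $[-1,1]$ we have $(a-bt)^{-1}=1+2\sum_{k\ge1}q^kT_k(t)$, where $T_k$ is the Chebyshev polynomial of degree $k$. Now $\|T_k(A_2)\|\le1$, and $P_jT_k(A_2)P_i=0$ for $k<|i-j|$. Hence
$$\|P_ju\|\le C\sum_{i\ge0}q^{|j-i|}q^{2i}\le Cq^j.\qquad\blacksquare$$

Applying the lemma to shells around $x$ gives the decay of the inverse (proof in Appendix A).

**Theorem 2 (Decay of the Inverse)** *For all $\Sigma\in\mathscr B$, $r\ge1$ and $y\ne x$,*
$$\sum_{z\notin B(x,r)}\omega_{xz}^2\le C\log^{-\tau}(1+r),\qquad|\omega_{xy}|\le C\log^{-\tau}(1+\rho(x,y)).\tag{4}$$

This controls both the bias and the variance of the estimators (proof in Appendix B).

**Theorem 3 (Upper Bound)** *The estimator (3) satisfies*
$$\sup_{\mathscr B}\mathbb E\,\mathcal E(\hat w)\le C\psi_n(n\wedge p).$$
*For local least squares, both $\mathbb E\,\mathcal E(\hat w)$ and $\mathbb E|\hat\nu-\nu|$ are at most $C\log^{-\tau}n$ on $\mathscr B$. The minimax excess risk over $\mathscr B^{\rm blk}$ is at most $C(n\wedge p)/n$.*

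### 3.2. Lower Bound

We use two standard facts (Tsybakov, 2008, Chapter 2). Write $\|\mathbb P\wedge\mathbb Q\|=\int\min(d\mathbb P,d\mathbb Q)$.

**Lemma 4** *(i) For probability measures $\mathbb P\ll\mathbb Q$,*
$$2\|\mathbb P\wedge\mathbb Q\|\ge e^{-KL(\mathbb P,\mathbb Q)}\ge\{\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\}^{-1}.$$
*(ii) (Assouad) For laws indexed by $\theta\in\{\pm1\}^k$, every estimator $\hat\theta\in\mathbb R^k$ satisfies*
$$\max_\theta\mathbb E_\theta\|\hat\theta-\theta\|^2\ge\frac k2\min\|\mathbb P_\theta\wedge\mathbb P_{\theta'}\|,$$
*where the minimum is over pairs that differ in one coordinate.*

The next lemma moves part of the mass of $\omega_x$ onto a widely spread vector (proof in Appendix C).

**Lemma 5 (Chains)** *Let $1\le r^h\le p_*$, and let $P$ be the coordinate projection on $B(x,r)$. For each of (a) and (b) below, there are a symmetric matrix $H=PHP$ and a unit vector $v=Pv$ with*
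$$|H_{yz}|\le M/\rho(y,z)\ \ (y\ne z),\qquad\|v\|_\infty\le Cr^{-h/2},$$
*such that the following holds for $\gamma=v^\top(aI+H)^{-1}e_x$.*

*(a) $\pm H\preceq bP-\frac b2vv^\top$ and $\gamma\ge c\log^{-\tau/2}(1+r)$.*

*(b) $H\succeq0$, $\max_s\|H^{ss}\|\le b/2$ and $\gamma\ge c$.*

**Adding a link.** Let $v'$ be a unit vector supported outside $B(x,r)$. For $0\le\delta\le(b\wedge\varepsilon)/2$, put
$$\Sigma=aI+H+H'-\delta(vv'^\top+v'v^\top).\tag{5}$$
Here $H'=0$, except that in case (a) we also allow $(H',v')$ to be a second chain of type (a) on a disjoint ball.

We have $\pm(vv'^\top+v'v^\top)\preceq vv^\top+v'v'^\top$. In case (a) this gives $\|\Sigma-aI\|\le b$. In case (b) it gives $\Sigma\succeq\varepsilon I$ and $\|\Sigma^{ss}\|\le a+b=1/\varepsilon$, and positivity then bounds every $\|\Sigma^{st}\|$ by $1/\varepsilon$. Thus $\Sigma$ belongs to $\mathscr B$ or $\mathscr B^{\rm blk}$, respectively, provided that the entries of the link obey the decay condition.

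Let $Q,Q'$ be the principal submatrices of $\Sigma$ on $B(x,r)$ and its complement. Put
$$\kappa=v^\top Q^{-1}v,\quad\kappa'=v'^\top Q'^{-1}v',\quad\mu=\delta^2\kappa\kappa'\le\tfrac14,\quad\bar\gamma=\frac\gamma{1-\mu}\ge\gamma .$$
Solving the block system $\Sigma\omega_x=e_x$ gives
$$\omega_{xx}=(Q^{-1})_{xx}+\delta^2\kappa'\gamma\bar\gamma,\qquad\omega_x\big|_{G\setminus B(x,r)}=\delta\bar\gamma\,Q'^{-1}v'.\tag{6}$$

**A hypercube of covariance matrices.** Let $C\le N\le p_*$ and $n'\ge N$. Define
$$R=N^{1/h},\qquad r^h=1\vee\frac{R^2}{n'},\qquad S=B(x,R)\setminus B(x,r),\qquad\delta=c_2\sqrt{N/n'} .$$
Since $r^h\le N^{2/h-1}$ and $2/h-1<1$, (2) shows that $k=|S|\ge N/2$.

For $\theta\in\{\pm1\}^S$, let $\Sigma_\theta$ be (5) with $H'=0$ and $v'=v_\theta=\theta/\sqrt k$. The entries of the link are at most $Cc_2(n'r^h)^{-1/2}\le Cc_2/R$ in absolute value, and they join sites with $\rho\le LR$. For a small constant $c_2$, every $\Sigma_\theta$ therefore lies in the required class.

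**Theorem 6 (Lower Bound)** *The following hold at every site $x$.*

*(i) For the kriging weights,*
$$\inf_{\hat w}\sup_{\mathscr B}\mathbb E\,\mathcal E(\hat w)\ge c\,\psi_n(n\wedge p_*),\qquad\inf_{\hat w}\sup_{\mathscr B^{\rm blk}}\mathbb E\,\mathcal E(\hat w)\ge c\,\frac{n\wedge p_*}n .$$

*(ii) If $p_*\ge n^2$, then $\inf_{\hat\nu}\sup\mathbb E|\hat\nu-\nu|$ is at least $c\log^{-\tau}n$ over $\mathscr B$, and at least $c$ over $\mathscr B^{\rm blk}$.*

*(iii) Up to constants, the first bound in (4) is attained in $\mathscr B$ whenever $(18r)^h\le p_*$. The second is attained whenever $2L\le\rho(x,y)\le p_*^{1/h}$.*

**Proof** (i) Take $n'=n$ and $N=n\wedge p_*$. By (6), $w_y=-\xi\theta_y$ for $y\in S$, where
$$\xi=\frac{\delta\bar\gamma}{a\,\omega_{xx}\sqrt k}\ge\frac{c\,\delta\gamma}{\sqrt k}$$
does not depend on $\theta$. If $\theta,\theta'$ differ in one coordinate, then $\Delta=\Sigma_\theta-\Sigma_{\theta'}$ satisfies $\|\Delta\|_F^2=8\delta^2/k\le C/n$. The laws of the sample therefore satisfy
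$$KL(\mathbb P_\theta,\mathbb P_{\theta'})+KL(\mathbb P_{\theta'},\mathbb P_\theta)=\frac n2\operatorname{tr}(\Sigma_\theta^{-1}\Delta\Sigma_{\theta'}^{-1}\Delta)\le\frac{n\|\Delta\|_F^2}{2\varepsilon^2}\le C.$$
Since $\mathcal E(\hat w)\ge\varepsilon\|\hat w-w\|^2$, Lemma 4 bounds the risk below by $ck\xi^2\ge c\gamma^2N/n$. Finally, $r=1\vee(N/n^{h/2})^{2/h^2}$, so the two cases of Lemma 5 give the two claims.

(ii) Take $n'=N=n^2$, so that $\delta=c_2$ and $\log(1+r)\le C\log n$. Compare $\Sigma_0=aI+H$ with the uniform mixture $\bar{\mathbb P}$ of the laws $\mathbb P_\theta$. By (6), $\nu$ takes a common value under all $\Sigma_\theta$, and this differs from its value under $\Sigma_0$ by at least $c\gamma^2$.

There is a unit vector $\tilde v$, supported on $B(x,r)$ and independent of $\theta$, such that
$$E_\theta=\Sigma_0^{-1/2}(\Sigma_\theta-\Sigma_0)\Sigma_0^{-1/2}=-\sqrt\mu\,(\tilde vv_\theta^\top+v_\theta\tilde v^\top).$$
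Gaussian integration gives
$$\mathbb E_0\frac{d\mathbb P_\theta}{d\mathbb P_0}\frac{d\mathbb P_{\theta'}}{d\mathbb P_0}=\det(I-E_\theta E_{\theta'})^{-n/2}=(1-\mu v_\theta^\top v_{\theta'})^{-n}\le e^{n|v_\theta^\top v_{\theta'}|/2}.$$
The average over independent uniform $\theta,\theta'$ is at most $2e^{n^2/(8k)}<3$. Hence $\|\bar{\mathbb P}\wedge\mathbb P_0\|\ge1/6$ by Lemma 4. By the triangle inequality, the risks under $\bar{\mathbb P}$ and $\mathbb P_0$ sum to at least $c\gamma^2/6$.

(iii) For the first bound, use (5) with $H'=0$ and $v'$ the normalized indicator of $B(x,18r)\setminus B(x,r)$. For the second, put $r=\rho(x,y)/(2L)$ and link chains on $B(x,r)$ and $B(y,r)$. These balls are disjoint by (1).

In both cases the link has entries at most $C\delta r^{-h}\le C\delta/r$ and joins sites with $\rho\le Cr$. A small constant $\delta$ is therefore admissible. By (6), the tail of $\omega_x$ has norm at least $\delta\gamma/a$ in the first case. In the second, $\omega_{xy}\ge\delta\gamma\gamma'$, where $\gamma'$ belongs to the chain at $y$. $\blacksquare$

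The mixture method in (ii) is standard. Verzelen and Gassiat (2018) find the same scale $n^2$ for the explained variance in dense regression.

Theorems 3 and 6 together determine the minimax rates.

**Corollary 7** *Let $h>1$ and $p_*\ge c_*(n\wedge p)$ for a fixed $c_*>0$. With constants that may also depend on $c_*$,*
$$\inf_{\hat w}\sup_{\mathscr B}\mathbb E\,\mathcal E(\hat w)\asymp\frac{n\wedge p}n\,\log^{-\tau}\!\Big(2+\frac{n\wedge p}{n^{h/2}}\Big),\qquad\inf_{\hat w}\sup_{\mathscr B^{\rm blk}}\mathbb E\,\mathcal E(\hat w)\asymp\frac{n\wedge p}n .$$
*If $p_*\ge n^2$, then also $\inf_{\hat\nu}\sup_{\mathscr B}\mathbb E|\hat\nu-\nu|\asymp\log^{-\tau}n$.*

The condition on $p_*$ holds for all balanced grids, meaning $p_1^\beta\asymp p_2^\alpha$. On these grids, the decay improves on the unstructured rate $p/n$ once $p\gg n^{h/2}$, and then only logarithmically.

The condition also holds whenever $p_1\ge n^{\alpha/(\alpha+\beta)}$ and $p_2\ge n^{\beta/(\alpha+\beta)}$. The rate over $\mathscr B$ is then $\log^{-\tau}n$, and local least squares attains it adaptively. The exponent does not depend on $M$, however small $M$ is.

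### 3.3. Polynomial Rates

The logarithmic rate requires both a prescribed site and $h>1$ (proof in Appendix D).

**Proposition 8** *(i) For all $\alpha,\beta>1$, there are estimators $\hat w^{(x)}$ whose losses $\mathcal E_x$ at the sites $x$ satisfy*
$$\sup_{\mathscr B}\frac1p\sum_{x\in G}\mathbb E\,\mathcal E_x(\hat w^{(x)})\le Cn^{-(1-h/2)}.$$
*(ii) If $h\le1$, local least squares satisfies $\sup_{\mathscr B}\mathbb E\,\mathcal E(\hat w)\le Cn^{-c}$ at every site.*

Part (i) follows from the usual Frobenius calculation for double banding. For the class used here, that bound is free of $p_1,p_2$. On large grids it is smaller than the rate stated in Corollary 7 of Li et al. (2017), which we do not use.

## 4. Numerical Illustration

When $\alpha=\beta$, we have $\lambda=1/(\alpha-1)$. The table evaluates the exponents at the decay rates simulated by Li et al. (2017). These are values of the formulas, not simulation results.

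| $\alpha=\beta$ | 1.1 | 1.2 | 1.3 | 1.4 | 1.5 |
|---|---|---|---|---|---|
| Average site: power of $1/n$ in Proposition 8 | 0.09 | 0.17 | 0.23 | 0.29 | 0.33 |
| Prescribed site: power of $1/\log n$, $\varepsilon^{-2}=4$ | 0.95 | 1.37 | 1.82 | 2.40 | 3.17 |
| Prescribed site: power of $1/\log n$, $\varepsilon^{-2}=25$ | 0.35 | 0.50 | 0.67 | 0.89 | 1.17 |
| Prescribed site: power of $1/\log n$, $\varepsilon^{-2}=100$ | 0.17 | 0.25 | 0.33 | 0.44 | 0.58 |

For example, with $\alpha=\beta=1.2$ and condition number bound 25, halving $\log^{-\tau}n$ requires replacing $n$ by about $n^4$.

## 5. Conclusions

The line $1/\alpha+1/\beta=1$ separates polynomial from logarithmic rates for kriging at a prescribed site. Beyond it, the exponent of the minimax rate depends on the condition number, and blockwise spectral bounds do not suffice for consistency. The least favorable matrices constructed here are nonstationary. We have not determined the exact exponent on the line itself, or the rate for thin grids with $p_*\ll n\wedge p$.

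## Appendix A. Proof of Theorem 2

Put $\zeta=3\log(1/q)/(h-1)$ and $R_j=\exp(t\lambda^j-\zeta j)$ for $j\ge0$. Choose the constant $t>0$ so large that $R_{j+1}\ge LR_j$ for all $j$. Let $P_0$ project on $B(x,R_0)$, and let $P_j$ project on $B(x,R_j)\setminus B(x,R_{j-1})$ for $j\ge1$.

If $y\in B(x,R_{j-2})$ and $z\notin B(x,R_{j-1})$, then $\rho(y,z)>R_{j-1}/L$ by (1). For $i\le j-2$, (2) and the identity $(2-h)\lambda=h$ therefore give
$$\|P_i\Sigma P_j\|_F^2\le CR_{j-2}^hR_{j-1}^{h-2}\le Ce^{-2\zeta(h-1)j}=Cq^{6j}.$$
Hence Lemma 1 applies. For $r\ge e^t$, choose $j$ with $t\lambda^j\le\log r<t\lambda^{j+1}$. Then $R_j\le r$, and
$$\sum_{z\notin B(x,r)}\omega_{xz}^2\le Cq^{2j}=C\lambda^{-j\tau}\le C\log^{-\tau}r .$$
For bounded $r$, use $\|\omega_x\|\le1/\varepsilon$.

For the second bound, we may likewise assume that $R=\rho(x,y)$ is large. Let $u,u'$ be the restrictions of $\omega_x,\omega_y$ to $B(x,R^{1/4})$ and $B(y,R^{1/4})$. By (1), these balls are at distance at least $R/L^2$. In particular $u_y=u'_x=0$, so
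$$\omega_{xy}=(\omega_x-u)^\top\Sigma(\omega_y-u')-u^\top\Sigma u'.$$
The tail bound shows that the first term is at most $C\log^{-\tau}R$ in absolute value. The second is at most $C\|u\|_1\|u'\|_1/R\le CR^{h/4-1}$. $\blacksquare$

## Appendix B. Proof of Theorem 3

**Centered tapering.** Use the notation of Section 2.2, and let $P_S$ denote the coordinate projection on $S$. Put $W=\tilde\Sigma_{DD}-\Sigma_{DD}$. Then $\hat\Sigma-\Sigma_{DD}=W^\circ-Z$, where
$$W^\circ=W-P_UWP_F-P_FWP_U,\qquad Z=P_U\Sigma P_F+P_F\Sigma P_U .$$
By (1), $\rho\ge r\sqrt n/L$ on $U\times F$. Hence
$$\|Z\|^2\le\frac{C|U||F|}{r^2n}\le Cr^{h-2}\frac{|D|}n,\tag{7}$$
with $C$ independent of $c_1$. For small $c_1$ this gives $\|Z\|\le\varepsilon/4$.

For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). For small $c_1$ we therefore have $\|W^\circ\|\le2\|W\|\le\varepsilon/4$, and so $\hat\Sigma\succeq(\varepsilon/2)I$, with probability at least $1-2e^{-cn}$.

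Let $u=\omega_x$. Whenever $\hat\Sigma\succeq(\varepsilon/2)I$,
$$\hat u_D-u_D=\hat\Sigma^{-1}\{(Z-W^\circ)u_D+\Sigma_{DD^c}u_{D^c}\}.$$
Otherwise $\|\hat u-u\|\le1/\varepsilon$. Consequently,
$$\mathbb E\|\hat u-u\|^2\le C\{\mathbb E\|W^\circ u_D\|^2+\|Z\|^2+\|u_{D^c}\|^2+e^{-cn}\}.\tag{8}$$

For a fixed vector $z$, Gaussian fourth moments give $\mathbb E\|P_SWz\|^2\le2|S|\|z\|^2/(\varepsilon^2n)$. Moreover,
$$W^\circ=(I-P_F)WP_U+W(I-P_U)-P_UWP_F .$$
Considering $\Lambda\le4$ and $\Lambda>4$ separately, we find
$$|D\setminus F|\le N\wedge9\sqrt\Lambda\,n^{h/2}\le18N/\sqrt\Lambda .$$
Theorem 2 and (7) now yield
$$\mathbb E\|W^\circ u_D\|^2+\|Z\|^2\le C\frac Nn\{\Lambda^{-1/2}+\log^{-\tau}(1+r)+r^{h-2}\}\le C\psi_n(N).$$

If $D\ne G$, then $N\ge cn$ and $D\supset B(x,cn^{1/h})$. In that case $\|u_{D^c}\|^2\le C\log^{-\tau}n\le C\psi_n(N)$. The last term of (8) is also at most $C\psi_n(N)$. Finally, $u_x\ge\varepsilon$ and $\|u\|\le1/\varepsilon$ imply
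$$\mathcal E(\hat w)\le\varepsilon^{-1}\|\hat w-w\|^2\le C\|\hat u-u\|^2,\tag{9}$$
which proves the first claim.

**Least squares.** Let $S\not\ni x$ have $k\le n-2$ sites, and put $\nu_S=\operatorname{Var}(X_x\mid X_S)\le1/\varepsilon$. The classical formulas for Gaussian regression on $S$ are
$$\mathbb E\,\mathcal E(\hat w)=\nu_S-\nu+\frac{\nu_Sk}{n-k-1},\qquad\hat\nu\sim\nu_S\frac{\chi^2_{n-k}}{n-k}.\tag{10}$$
On $\mathscr B$,
$$0\le\nu_S-\nu\le\mathcal E(P_Sw)\le\varepsilon^{-3}\sum_{y\notin S\cup\{x\}}\omega_{xy}^2.\tag{11}$$
For local least squares, $k\le9\sqrt n$ and $S\cup\{x\}\supset B(x,n^{1/4})$. Both bounds follow from Theorem 2.

On $\mathscr B^{\rm blk}$, use (10) with $S=G\setminus\{x\}$ if $p\le n/2$. Otherwise use $\hat w=0$, whose loss is at most $\sigma_{xx}\le1/\varepsilon$. $\blacksquare$

## Appendix C. Proof of Lemma 5

If $r$ is bounded by a constant, take $H=0$ and $v=e_x$. Otherwise we choose radii $1=r_0<r_1<\dots<r_m=r$ with $r_j\ge18r_{j-1}$, as specified below.

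Let $v_0=e_x$, and for $j\ge1$ let $v_j$ be the normalized indicator of $B(x,r_j)\setminus B(x,r_{j-1})$. These vectors are orthonormal, and (2) gives $\|v_j\|_\infty\le\sqrt2\,r_j^{-h/2}$. In both cases we take $v=v_m$.

**Case (a).** Fix $K\ge18$ with $K^{h-1}\ge Lb/M$, and let $t_0=(\log18)/(\lambda-1)$. Choose $m\ge1$ and $t\in[t_0,\lambda t_0)$ with $t\lambda^{m-1}=\log(r/K)$. For $j\ge1$ put $r_j=K\exp(t\lambda^{j-1})$, and define
$$H=-\frac b2\sum_{j=1}^m\eta_j(v_{j-1}v_j^\top+v_jv_{j-1}^\top),$$
where $\eta_1=1\wedge M/(bKe^{\lambda t_0})$ and $\eta_j=1$ for $j\ge2$. The bound on $\pm H$ follows by summing the inequalities
$$\pm(v_{j-1}v_j^\top+v_jv_{j-1}^\top)\preceq v_{j-1}v_{j-1}^\top+v_jv_j^\top .$$

The terms of $H$ occupy disjoint sets of entries. The first obeys the decay condition by the choice of $\eta_1$. For $j\ge2$, the identity $(1+\lambda)h/2=\lambda$ bounds the entries of the $j$th term by
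$$b(r_{j-1}r_j)^{-h/2}=\frac{bK^{1-h}}{r_j}\le\frac M{Lr_j},$$
which suffices by (1).

On the span of $v_0,\dots,v_m$, the matrix $aI+H$ acts as a tridiagonal matrix $J$. Cramer's rule gives $\gamma=\eta_1(b/2)^m/\det J$. Since $a=(b/2)(q+q^{-1})$, the $k\times k$ tridiagonal matrix with diagonal $a$ and off-diagonal $-b/2$ has determinant
$$D_k=(b/2)^k\sum_{i=0}^kq^{2i-k}.$$
Thus $\det J=aD_m-(\eta_1b/2)^2D_{m-1}\le aD_m$, and
$$\gamma\ge\frac{\eta_1(1-q^2)}a\,q^m=c\lambda^{-m\tau/2}\ge c\log^{-\tau/2}r .$$

**Case (b).** Let $K_0=18^{1/(h-1)}$. Choose $m\ge1$ such that $K=r^{1/m}\in[K_0,K_0^2]$, and put $r_j=K^j$. Let $g_j=2^{-j}$ for $j<m$, and $g_m=1$. Define
$$f_j=\frac{v_{j-1}}{g_{j-1}}-\frac{v_j}{g_j},\qquad H=\eta\sum_{j=1}^m2^jf_jf_j^\top\succeq0 .$$
We have $\|f_j\|_\infty^2\le2\cdot4^jK^{-h(j-1)}$, and $\rho\le LK^j$ on the support of $f_j$. Hence, for all $y,z$,
$$(1\vee\rho(y,z))\,|H_{yz}|\le2\eta LK^h\sum_{j\ge1}(8K^{1-h})^j\le C\eta .$$
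Since $\alpha>1$, the absolute row sums of $H^{ss}$ are at most $C\eta$. A small constant $\eta$ thus gives both the decay condition and $\|H^{ss}\|\le b/2$.

Write $u=(aI+H)^{-1}e_x=\sum_j\phi_jg_jv_j$. Taking the inner product of $(aI+H)u=e_x$ with $\sum_{i\ge j}g_iv_i$ gives
$$a\sum_{i\ge0}g_i^2\phi_i=1,\qquad\eta2^j(\phi_{j-1}-\phi_j)=a\sum_{i\ge j}g_i^2\phi_i\quad(1\le j\le m).$$
By backward induction, every $\phi_j$ has the sign of $\phi_m$. The equations then force $\phi_0\ge\dots\ge\phi_m>0$. As $\sum_ig_i^2\le3$, we obtain $\phi_0\ge1/(3a)$ and $\phi_{j-1}\le(1+3a2^{-j}/\eta)\phi_j$. Therefore
$$\gamma=\phi_m\ge e^{-3a/\eta}/(3a).\qquad\blacksquare$$

## Appendix D. Proof of Proposition 8

(i) Keep the entries of $\tilde\Sigma$ with $\rho\le\sqrt n$ and set the others to zero. By (2), the expected squared Frobenius error is at most $Cpn^{h/2-1}$. Let $\check\Sigma$ be the Frobenius projection of this matrix on the convex set $\{A\succeq\varepsilon I\}$. Projection does not increase the error, and
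$$\|\check\Sigma^{-1}-\Sigma^{-1}\|_F\le\varepsilon^{-2}\|\check\Sigma-\Sigma\|_F .$$
Now apply (3) and (9) to each column of $\check\Sigma^{-1}$.

(ii) We use the conjugation method of Combes and Thomas (1973). Let $m=\alpha\vee\beta$. Then $d=\rho^{1/m}$ is a metric. Since $h\le1$, its balls of radius $t\ge1$ have at most $9t^m$ sites. With $\ell_y=1+d(x,y)$, dyadic summation gives
$$\sum_{z:\,0<d(y,z)\le t}d(y,z)^{1-m}\le Ct,\qquad\sum_{\ell_z\le t}\ell_z^{-3m/4}\le Ct^{m/4},\qquad\sum_{\ell_z>t}\ell_z^{-5m/4}\le Ct^{-m/4}.\tag{12}$$

For $0<s\le m/8$, let $\Gamma=\operatorname{diag}(\ell_y^s)$ and $V=\Gamma\Sigma\Gamma^{-1}-\Sigma$. If $y\ne z$ and $\ell_z\le\ell_y$, then
$$|V_{yz}|\vee|V_{zy}|\le\frac{M\{(\ell_y/\ell_z)^s-1\}}{d(y,z)^m}\le Cs\begin{cases}d(y,z)^{1-m}/\ell_y,&\ell_y\le2\ell_z,\\ \ell_y^{-3m/4}\ell_z^{-m/4},&\ell_y>2\ell_z.\end{cases}$$
In the first case $d(y,z)\le4\ell_z$. Hence (12) gives
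$$\sum_z(|V_{yz}|\vee|V_{zy}|)\,\ell_z^{-m/2}\le Cs\,\ell_y^{-m/2}\qquad\text{for all }y.$$
By the Schur test, $\|V\|\le Cs\le\varepsilon/2$ for a small constant $s$. Since $(\Sigma+V)\Gamma\omega_x=e_x$, we obtain $\|\Gamma\omega_x\|\le2/\varepsilon$. Thus $\sum_{y\notin B(x,r)}\omega_{xy}^2\le Cr^{-2s/m}$, and (10) and (11) finish the proof. $\blacksquare$
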